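# The Coreset Tree Attains the Shannon Bound, and No Balanced Tree Does

Claude

*Autonomous unpublished manuscript*

The coreset tree is the data structure with which StreamKM++ [Ackermann et al. 2012] imitates the $k$-means++ seeding. It saves time by letting each new sample take over points from one cluster only. We determine what this restriction costs in high dimension, for separated mixtures of spherical Gaussians in $\mathbb R^d$ and trees with $m=e^{Rd}$ leaves.

Asymptotically, it costs nothing. For every fixed $R>0$, the leaves form a $(1+o(1))$-optimal $m$-means clustering, whose cost meets Shannon's distortion-rate bound. Depth $m^{o(1)}$ suffices for this. The Voronoi partition of $m$ genuine $k$-means++ seeds misses the bound by a constant factor.

We also prove a converse for all hierarchical clusterings with convex cells: to come within a factor $1+\varepsilon$ of the bound, a tree needs average search cost $d\,e^{\Omega(1/\varepsilon)}$. Hence no balanced tree of bounded degree is asymptotically optimal, and the coreset tree is far from balanced.

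Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; E.4 [**Coding and Information Theory**]; I.5.3 [**Pattern Recognition**]: Clustering

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Coreset tree, $k$-means, rate-distortion theory, tree-structured vector quantization

## 1. INTRODUCTION

A common way to summarize a large point set is to divide it into $m$ small clusters and keep one weighted point for each. When $m$ is large, comparing every point with every center is too slow. One therefore arranges the clusters in a tree and sends each point down a single path. A point that takes a wrong turn near the root can never correct it, and the basic question is how much quality is lost in this way.

Ackermann et al. [2012] met this question when they designed StreamKM++. Their *coreset tree* stores a representative with each leaf. It repeatedly samples a point with probability proportional to its squared distance from its representative, and cuts that point's leaf along the bisector of the two. In their experiments, the tree did as well as the $k$-means++ seeding of Arthur and Vassilvitskii [2007]. Their coreset theorem, however, covers only the exact seeding, and they left its transfer to the tree open. Their running time of $\Theta(dn\log m)$ rests on the assumption that the tree is balanced.

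StreamKM++ was intended for high-dimensional data. In this article, we study both the quality and the balance of its tree as the dimension grows. We use the data model of its synthetic experiments: Gaussian clusters of unit variance whose centers are $\Theta(\sqrt d)$ apart.

### 1.1. Related Work

Blömer et al. [2016] survey the theory around $k$-means++ and StreamKM++. Provably fast seedings have been obtained by other means, such as tree embeddings, nearest neighbor structures, and rejection sampling [Cohen-Addad et al. 2020; Shah et al. 2026]. These results do not analyze the coreset tree.

In source coding, hierarchical $k$-means is called tree-structured vector quantization [Buzo et al. 1980]. Experiments and high-resolution heuristics indicate that it loses against unstructured quantization [Gray and Neuhoff 1998]. Nobel [1997] showed that greedy growing drives the cost to zero. Dasgupta and Freund [2009] proved a decay of $m^{-1/O(d)}$ for random projection trees, where $d$ may be an intrinsic dimension.

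The closest positive results are the sparse regression codes of Venkataramanan et al. [2014] and the related scheme of No and Weissman [2016]. They attain the Gaussian distortion-rate bound by repeatedly selecting the best of many independent directions, with prescribed step lengths. The idea that extreme projections give efficient refinements is theirs. The coreset tree is binary, has no parameter besides $m$, and takes both the direction and the position of each cut from the data in the current cell.

Our Lemma 3.3 is related to the super-Gaussian directions of Klartag [2017] and to the central limit theorem for inner products studied by Jiang et al. [2020]. Its third-moment estimate is familiar from stochastic localization [Eldan 2013].

### 1.2. Our Contribution

Fix $R>0$ and let $m=\lfloor e^{Rd}\rfloor$. Every partition of a mixture of unit Gaussians into $m$ cells costs at least $de^{-2R}$ per point. We prove the following.

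- The leaves of the unmodified coreset tree cost $(1+o(1))\,de^{-2R}$ (Theorem 3.1). As a consequence, the coreset guarantee of Ackermann et al. transfers to the tree for these inputs.
- Every tree with convex cells and search cost at most $\beta d$ loses a factor $1+\Omega(1/\log\beta)$ (Theorem 4.1). In particular, this rules out all balanced trees of bounded degree, however they are optimized. It also shows that the average depth of the coreset tree exceeds every power of $\log m$.
- The Voronoi partition of $m$ exact $k$-means++ seeds loses a constant factor (Proposition 5.1). As a partition, the tree is thus strictly better than the procedure it was built to imitate.

The tree is optimal because it is unbalanced. A representative that has survived many cuts is hard to beat, so a new sample captures only a small cap of its cell. A Gaussian cap of mass $a$ costs $\ln(1/a)$ nats and moves the centroid by about $\sqrt{2\ln(1/a)}$ standard deviations. This removes $2$ units of variance per nat, which is Shannon's exchange rate. A halving cut removes only $2/(\pi\ln 2)\approx0.92$. Our main task is to show that the caps keep behaving in this way deep in the tree, and that they never become so small that the process stalls.

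The results are asymptotic, and we have not optimized the exponents. As in the theorem of Ackermann et al., $m$ is exponential in $d$. We analyze a single tree and do not treat merge-and-reduce.

Some assumption on the input is necessary. Put half of the mass at the origin and half uniformly on the unit sphere. If the origin is the first representative, each cut removes at most $e^{-d/8}$ of the mass from its cell, so the tree gains only $o(1)$ for $R<1/8$.

## 2. PRELIMINARIES

### 2.1. Clustering Cost and the Shannon Bound

The input is a probability measure $\mu$ on $\mathbb R^d$. Finite samples are treated in Section 3.2. For a finite partition $\mathcal Q$, let
$$\operatorname{cost}(\mathcal Q)=\sum_{K\in\mathcal Q}\min_{z}\int_K|x-z|^2\,d\mu(x).$$
The minimum over partitions with $m$ cells is the optimal $m$-means cost $\operatorname{cost}^*_m(\mu)$. The cost of a tree is the cost of the partition into its leaves.

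*Definition 2.1.* A *Gaussian mixture* is a measure $\mu=\sum_{\ell=1}^k\pi_\ell\gamma_\ell$ with $\gamma_\ell=N(u_\ell,\mathrm{Id})$ and arbitrary weights $\pi_\ell$. It is *$M$-separated* if $k\le\exp(d^{1/10})$ and $\sqrt d/M\le|u_\ell-u_{\ell'}|\le M\sqrt d$ for all $\ell\ne\ell'$.

The case $k=1$ is included. In the analysis, every point drawn from $\mu$ carries the index of its component as a *label*. Throughout, $X$ is a point drawn from $\mu$, and $J$ is its label.

The *variance* of a random vector is its mean squared distance from its centroid. A vector of variance $v$ has differential entropy
$$h\le\tfrac d2\ln(2\pi e\,v/d).\tag{1}$$

LEMMA 2.2 ([SHANNON 1959]). *Let $\mu$ be a Gaussian mixture, and let $Q$ be the cell of $\mathcal Q$ containing $X$. Then $\operatorname{cost}(\mathcal Q)\ge d\,e^{-2H(Q|J)/d}$. In particular, $\operatorname{cost}_m^*(\mu)\ge d\,m^{-2/d}$.*

PROOF. By (1) and Jensen's inequality, $H(Q|J)=h(X|J)-h(X|Q,J)\ge\frac d2\ln(d/\operatorname{cost}(\mathcal Q))$. □

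### 2.2. The Coreset Tree

A node $(K,q)$ consists of a convex cell and a representative. Its *weight* is $\int_K|x-q|^2d\mu$. We write $\operatorname{weight}(T)$ for the total weight of the leaves of $T$. It is at least $\operatorname{cost}(T)$ and never increases during the construction.

**ALGORITHM 2.1.** CoresetTree$(\mu,m)$ [Ackermann et al. 2012]

```
1  draw q from μ and create the root (R^d, q)
2  while the tree has fewer than m leaves
3      pick a leaf (K, q) with probability proportional to its weight
4      draw y from K with law proportional to |y − q|² dμ(y)
5      A ← {x ∈ K : |x − y| ≤ |x − q|}
6      attach the children (K \ A, q) and (A, y)
```

We call $y$ the *candidate* of the node and $A$ its *cap*.

### 2.3. Strongly Log-Concave Measures

A measure is *$\alpha$-strongly log-concave* if its density is $e^{-\alpha|x|^2/2}$ times a log-concave function. We omit $\alpha$ when it equals $1$. The property is preserved by products, by conditioning on a convex set, and by *tilting*, that is, reweighting by $e^{\langle w,x\rangle}$.

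We use the following standard facts about a strongly log-concave probability measure $\nu$ [Prékopa 1973; Bakry and Ledoux 1996; Bakry et al. 2014].

- **(F1)** $\operatorname{Var}f\le \mathrm E|\nabla f|^2$. In particular, the covariance matrix is at most $\mathrm{Id}$, and the mean of a nonnegative 1-Lipschitz function is within $1$ of its $L^2$ norm.
- **(F2)** If $f$ is 1-Lipschitz, then $\nu(f-\mathrm Ef\ge r)\le e^{-r^2/2}$ for $r\ge0$. Moreover, $|\mathrm E[f|A]-\mathrm Ef|\le\sqrt{2\ln(1/\nu(A))}$ for every event $A$.
- **(F3)** The tilt of $\nu$ by $w$ has Wasserstein distance $W_2$ at most $|w|$ from $\nu$. This combines Talagrand's inequality with the logarithmic Sobolev inequality.
- **(F4)** For convex $g$, the function $r\mapsto\nu(g\le r)$ is log-concave.
- **(F5)** Let $\Phi$ be the normal distribution function and $U=\Phi'\circ\Phi^{-1}$. The measure $\nu*N(0,\omega\,\mathrm{Id})$ is $(1+\omega)^{-1}$-strongly log-concave. Under it, every smooth $P$ with values in $[0,1]$ satisfies Bobkov's inequality $U(\mathrm EP)\le \mathrm E\,U(P)+\sqrt{1+\omega}\;\mathrm E|\nabla P|$.

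Let $\nu$ have centroid $b$ and variance $v$. Condition it on a convex set $A$ with $\nu(A)\ge e^{-r}$. Applying (F1) and (F2) to linear functions and to $|x-b|$ shows that the new centroid and variance satisfy
$$|b_A-b|\le\sqrt{2r},\qquad|\sqrt{v_A}-\sqrt v|\le3\sqrt r+1.\tag{2}$$

## 3. OPTIMALITY OF THE CORESET TREE

THEOREM 3.1. *For all $R>0$ and $M\ge1$, there is $c>0$ such that the following holds for all sufficiently large $d$. Let $\mu$ be an $M$-separated Gaussian mixture, and let $T$ be its coreset tree with $m=\lfloor e^{Rd}\rfloor$ leaves. With probability at least $1-d^{-c}$,*
$$de^{-2R}\le\operatorname{cost}^*_m(\mu)\le\operatorname{cost}(T)\le(1+d^{-c})\,de^{-2R}$$
*and*
$$\operatorname{weight}(T)\le(2+d^{-c})\,de^{-2R}.$$
*The same holds if leaves of depth $\lfloor\exp(d^{3/4})\rfloor=m^{o(1)}$ are excluded from line 3 of Algorithm 2.1.*

COROLLARY 3.2. *Let $0<\varepsilon\le1$ and $e^R>\sqrt2/\varepsilon$. With probability $1-o(1)$, the representatives of $T$, weighted by the masses of their Voronoi cells, form a $(k,6\varepsilon)$-coreset. That is, they preserve the cost of every set of $k$ centers up to a factor $1\pm6\varepsilon$.*

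PROOF. Ackermann et al. [2012, Section 3.1] prove this conclusion for every set whose own clustering cost is at most $\varepsilon^2\operatorname{cost}^*_k$. Their estimates are pointwise and apply to measures as well. The representatives have clustering cost at most $\operatorname{weight}(T)$, and $\operatorname{cost}^*_k(\mu)\ge(1-o(1))d$ by Lemma 2.2. □

### 3.1. Proof of Theorem 3.1

The letters $c,C$ denote positive constants that depend only on $R$ and $M$ and may change between occurrences. *With high probability* (whp) means with probability at least $1-d^{-c}$. We set
$$\eta=d^{-1/10},\qquad\delta=d^{-1/8},\qquad p=\delta^2d=d^{3/4},\qquad L=\lfloor e^p\rfloor .$$
Note that $\sqrt{pd}=\delta d$ and $\ln(kd)\ll p\ll\eta^2d$.

*3.1.1. Cuts in Sampled Directions.* Our first lemma says that a cell has at least Gaussian tails in the direction of a sampled cut, with the sharp constant in the exponent. The constants in its conclusion depend on those in its hypothesis.

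LEMMA 3.3. *Let $\nu,\tilde\nu$ be strongly log-concave, with centroids $b,\tilde b$ and covariance matrices $\Sigma,\tilde\Sigma$. Suppose that $V=\operatorname{tr}(\Sigma\tilde\Sigma)\ge cd$ and $|q-\tilde b|\le C\sqrt d$. Then every $y$ outside a set of $\tilde\nu$-measure $e^{-\eta^2d/2}$ satisfies $c\sqrt d\le|y-q|\le C\sqrt d$ and, for all $0\le\theta\le c\eta d$,*
$$\nu\{x:\langle x-b,y-q\rangle\ge\theta\}\ \ge\ \exp\Big(-(1+C\eta)\frac{(\theta+C\sqrt d)^2}{2V}\Big).\tag{3}$$

PROOF. The bounds on $|y-q|$ follow from (F2), since $V\le\operatorname{tr}\tilde\Sigma\le d$.

Let $\Lambda(w)=\ln\int e^{\langle w,x-b\rangle}d\nu\ge0$. Its Hessian is the covariance matrix $\Sigma_w$ of the tilt by $w$. Let $b_w$ be the centroid of this tilt, and let $B$ be a symmetric matrix. The derivative of $\operatorname{tr}(B\Sigma_w)$ in a unit direction $e$ is the covariance of $(x-b_w)^{T}B(x-b_w)$ and $\langle e,x\rangle$ under the tilt. By (F1), it is at most $2\|B\|_F$ in absolute value. Hence
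$$\|\Sigma_w-\Sigma\|_F\le2|w|.$$

Draw $y$ from $\tilde\nu$ and put $Y=y-\tilde b$. For $0\le s\le\lambda\le\eta$, let $w_s=sY+\lambda(\tilde b-q)$ and $r(Y)=\nabla\Lambda(w_s)-s\Sigma Y$. Then
$$\frac{d}{ds}\,\mathrm E\Lambda(w_s)=sV+\mathrm E\langle Y,r(Y)\rangle .$$
The Jacobian of $r$ is $s(\Sigma_{w_s}-\Sigma)$. Applying (F1) to each coordinate gives $\mathrm E|r-\mathrm Er|^2\le4s^2\,\mathrm E|w_s|^2\le C\lambda^4d$. Since $\mathrm EY=0$, it follows that $|\mathrm E\langle Y,r\rangle|\le C\lambda^2d$. Integrating over $s$, we obtain
$$\mathrm E\Lambda(\lambda(y-q))\ge\lambda^2V/2-C\lambda^3d .$$

As $\Lambda\ge0$ has Hessian at most $\mathrm{Id}$, we have $|\nabla\Lambda|^2\le2\Lambda$. So $y\mapsto\lambda^{-1}\sqrt{2\Lambda(\lambda(y-q))}$ is 1-Lipschitz. By (F2), it is at least $(1-C\eta)\sqrt V$ outside a set of measure $e^{-\eta^2d}$. Take a union bound over the multiples $\lambda$ of $1/d$ in $(0,\eta]$. For each remaining $y$, the nondecreasing function $\psi(\lambda)=\Lambda(\lambda(y-q))$ satisfies
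$$\psi(\lambda)\ge\lambda^2V'/2-1\quad\text{on }[0,\eta],\qquad\text{where }V'=(1-C\eta)V.$$

Put $\xi=\langle x-b,y-q\rangle$ and $\sigma=|y-q|$. By convexity, $\psi'(\eta)\ge\psi(\eta)/\eta\ge\theta+2\sigma$. So some $\lambda\le\eta$ has $\psi'(\lambda)=\theta+2\sigma$. Under the corresponding tilt, $\xi$ has this mean and variance at most $\sigma^2$. It therefore lies in $[\theta,\theta+4\sigma]$ with probability at least $3/4$, and
$$\nu(\xi\ge\theta)\ge\tfrac34e^{\psi(\lambda)-\lambda(\theta+4\sigma)}\ge\tfrac3{4e}\,e^{-(\theta+4\sigma)^2/(2V')}.$$
Since $V\le d$, the factor in front can be absorbed into the term $C\sqrt d$. □

*3.1.2. The Path of a Random Point.* We generate the infinite tree in advance by drawing a candidate at every node. Line 3 of the algorithm then only decides the order in which nodes are revealed. Let $(X,J)$ be independent of the tree. Let $(K_t,q_t)$ be the node of depth $t$ that contains $X$, and let $y_t$ be its candidate.

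Step $t$ is a *switch* if $X$ lies in the cap, so that $q_{t+1}=y_t$. A candidate, and a switch to it, is *native* if its label is $J$, and *foreign* otherwise.

Let $\mathcal F_t$ be generated by $J$ and the labeled path down to $(K_t,q_t)$. Given $\mathcal F_t$, the points $X$ and $y_t$ are independent, and $X$ has the strongly log-concave law $\nu_t=\gamma_J(\cdot\,|K_t)$. We use the following notation.

- $b_t$ and $v_t$ are the centroid and variance of $\nu_t$.
- $H_t=-\ln\gamma_J(K_t)$, and $a_t$ is the $\nu_t$-mass of the cap.
- $\mu_t=\mu(\cdot\,|K_t)$ and $\varphi_t=\int|x-q_t|^2d\mu_t$.
- $\rho_t=\pi_J\gamma_J(K_t)/\mu(K_t)$ is the share of the native component in the cell.

The cap of a candidate $y$ consists of the points $x\in K_t$ with
$$\langle x-b_t,y-q_t\rangle\ge\theta_t(y):=\tfrac12\big(|y-b_t|^2-|q_t-b_t|^2\big).\tag{4}$$

Whp, the following hold for all $t\le L$:
$$\rho_t\ge1/(kd),\qquad\varphi_t\le d^2,\qquad|q_t-b_t|\le C\sqrt d.\tag{5}$$
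For the first two, observe the path without $J$. The share of component $\ell$ is then the posterior probability that $J=\ell$. By stopping when it first falls below $1/(kd)$, we see that this happens together with $J=\ell$ with probability at most $1/(kd)$. In the same filtration, $\varphi_t$ is a nonnegative supermartingale with $\mathrm E\varphi_0\le Cd$. The third bound follows from $|q_t-b_t|\le|q_0-X|+|X-b_t|$ and (F2).

Let $\tau$ be the first $t$ such that $H_t\ge Rd$, or $t=L$, or (5) fails. For $t<\tau$, the density of $\nu_t$ is at most $e^{Rd}(2\pi)^{-d/2}$. So (1) gives
$$de^{-2R-1}\le v_t\le d,\qquad \varphi_t\ge\rho_tv_t\ge c/k .$$

Let $E_t$ be a set of labeled points, which may depend on $\mathcal F_t$ and $X$. We have $|y-q_t|\le|y-q_0|$ on $K_t$ and $\mathrm E|X-q_0|^4\le Cd^2$. Hence the Cauchy–Schwarz inequality yields
$$\Pr[t<\tau,\ y_t\in E_t]\le Ckd\,\big(\mathrm E[\mathbf 1_{t<\tau}\,\mu_t(E_t)]\big)^{1/2}.$$
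Call an event *rare* if at each step it has probability $O(e^{-3p})$ when $y_t$ is replaced by a point drawn from $\mu_t$. By a union bound over $L$ steps, whp a given rare event never occurs before $\tau$. By (F2), this covers deviations of size $C\sqrt p$ of Lipschitz functions, even for $k^2$ functions at once.

CLAIM 3.4. *Whp, the following hold for all $t<\tau$.*

*(a) The candidate $y_t$ is* regular*: it satisfies the conclusions of Lemma 3.3 for $\nu_t$ and $q_t$ with some $V\ge cd$, and with $V\ge v_t^2/d$ if it is native.*

*(b) $H_{t+1}-H_t\le3p$ and $|X-b_t|^2\le v_t+C\delta d$.*

*(c) If $y_t$ is native, then $|y_t-b_t|^2\le v_t+C\delta d$ and $|X-y_t|^2\le2v_t+C\delta d$.*

*(d) If $y_t$ is foreign, then $|X-y_t|^2\ge2v_t+cd$.*

PROOF. The failures of (b) and (c) are rare. Let $\Sigma$ be the covariance matrix of $\nu_t$. Since $\operatorname{tr}\Sigma^2\ge v_t^2/d$, Lemma 3.3 with $\tilde\nu=\nu_t$ gives (a) for native candidates.

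For $\ell\ne J$, the measure $\tilde\nu=\gamma_\ell(\cdot\,|K_t)$ is the tilt of $\nu_t$ by $w=u_\ell-u_J$. Suppose that $y_t$ has label $\ell$. Unless a rare event occurs, each of
$$X-u_J,\quad X-b_t,\quad y_t-u_\ell,\quad y_t-\tilde b$$
has a component of length at most $C\sqrt p$ along $w$. So we need only consider labels for which $|\tilde b-b_t|\ge|w|-C\sqrt p$. This condition is $\mathcal F_t$-measurable.

For such a label, (F3) shows that $|\tilde b-b_t|\le|w|$, and that the centered versions of $\nu_t$ and $\tilde\nu$ have squared Wasserstein distance at most
$$|w|^2-|\tilde b-b_t|^2\le C\delta d .$$
Compare the $L^2$ norms of $|x|$ and of $|\Sigma^{1/2}x|$ under the two centered measures. We find that $\tilde\nu$ has variance $v_t+o(d)$ and that $\operatorname{tr}(\Sigma\tilde\Sigma)\ge cd$. Now Lemma 3.3 gives (a). Independent points from $\nu_t$ and $\tilde\nu$ have mean squared distance at least $2v_t+d/M^2-o(d)$, so (F2) gives (d). □

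*3.1.3. There Are Few Switches.* Call a switch *regular* if $y_t$ is regular and $a_t\ge e^{-3p}$. Let $N$ be the number of regular switches before $\tau$.

CLAIM 3.5. *$\mathrm EN\le C\delta d$. Hence whp there are at most $d^{8/9}$ switches before $\tau$, and all of them are regular.*

PROOF. The *gain* $g_t(x)=|x-q_t|^2-|x-y_t|^2$ is twice the difference of the two sides of (4). By (F4), its tail $S(r)=\nu_t(g_t\ge r)$ is log-concave, and $S(0)=a_t$.

Suppose that $y_t$ is regular and $a_t\ge e^{-3p}$. Then (F2) gives $\theta_t(y_t)\le C\delta d$, so (3) gives $S(\delta d)\ge e^{-Cp}$. Since $1/\delta=\delta d/p$,
$$S(1/\delta)\ge S(0)^{1-1/p}S(\delta d)^{1/p}\ge c\,a_t .$$
Thus a regular switch has conditional expected gain at least $c/\delta$. The gains of all switches add up to at most $|X-q_0|^2$, whose mean is at most $Cd$. The second assertion follows from Claim 3.4 and Markov's inequality. □

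Summing conditional probabilities, we obtain a principle that we use twice.

> (P) If events $B_t$ satisfy $\Pr[B_t|\mathcal F_t]\le d^{-2}\Pr[\text{step }t\text{ is a regular switch}\,|\mathcal F_t]$ for $t<\tau$, then whp none of them occurs before $\tau$.

An *epoch* is a maximal run of steps with the same representative. Little changes within an epoch.

CLAIM 3.6. *Whp, the following hold for each of the first $d$ epochs, where $s$ is its first step and $t$ is any of its steps.*

*(a) $H_t-H_s\le2\ln d$.*

*(b) $v_{t'}\le v_t+d^{2/3}$ for all $t'\ge t$.*

*(c) If $t<\tau$, then $|X-b_t|^2-v_t$ and $\langle X-b_t,q_t-b_t\rangle$ have absolute value at most $C\sqrt d\ln d$.*

*(d) If $t$ is a switch, then $\langle X-b_{t+1},y_t-b_t\rangle\le|y_t-b_t|\ln d$.*

PROOF. Condition on $\mathcal F_s$. The branch of the tree that always keeps $q_s$ is independent of $X$. The point $X$ reaches the first cell of this branch that has $\nu_s$-mass below $d^{-2}$ with probability below $d^{-2}$. This proves (a).

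By (2), the quantities $b_t$ and $\sqrt{v_t}$ then stay within $C\sqrt{\ln d}$ of their values at time $s$. So (c) follows from (F2) with $r=\ln d$, applied at the stopping time $s$. Likewise, (d) follows from (F2) at the start of the next epoch.

For (b), note that
$$v_{t'}\le \mathrm E\big[|X-b_s|^2\,\big|\,\mathcal F_{t'}\big]\le v_s+d^{3/5}+\mathrm E\big[(|X-b_s|^2-v_s-d^{3/5})_+\,\big|\,\mathcal F_{t'}\big].$$
The last term is a nonnegative martingale, and its mean is below $d^{-2}$ by (F2). So it ever exceeds $1$ with probability at most $d^{-2}$. Also $v_s\le v_t+C\sqrt{d\ln d}$. A union bound over the epochs completes the proof. □

CLAIM 3.7. *Whp, every foreign switch before $\tau$ precedes the first native candidate and satisfies $\ln(1/a_t)\le\ln(kd^4)$.*

PROOF. Before $\tau$, a candidate is native with conditional probability at least $\rho_tv_t/\varphi_t\ge c/(kd^2)$. So whp either $\tau$ or a native candidate arrives within $kd^3$ steps. Whp, none of these steps increases $H_t$ by more than $\ln(kd^4)$.

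Suppose that $t<\tau$ is the first foreign switch after a native candidate. Let $s<t$ be the last step with a native candidate. There is no switch strictly between $s$ and $t$, so $H_t-H_s\le3p+2\ln d$. By (2), $|v_t-v_s|\le C\delta d$. Claim 3.4 now gives
$$|X-q_t|^2\le|X-y_s|^2\le2v_t+C\delta d<|X-y_t|^2,$$
which is a contradiction. □

*3.1.4. The Process Does Not Stall.* A representative that is too close to the centroid would almost never be replaced. We measure this danger by its *lead* $\zeta_t=v_t-|q_t-b_t|^2$. By Claim 3.6(c),
$$|X-q_t|^2=2v_t-\zeta_t+O(\sqrt d\ln d).\tag{6}$$

CLAIM 3.8. *Whp, $H_\tau\ge Rd$.*

PROOF. Let $Z=\kappa\delta d$, where the small constant $\kappa>0$ is chosen at the end. Constants with subscripts do not depend on $\kappa$. Let $t<\tau$. On regular native points, the law of $y_t$ has density $\rho_t|y-q_t|^2/\varphi_t$ with respect to $\nu_t$. This density lies between $c/(kd^2)=e^{-o(p)}$ and $C$.

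Suppose that $\zeta_t\le z$, where $Z\le z\le\delta d$. At least half of the $\nu_t$-mass consists of regular points $y$ with $|y-b_t|^2\le v_t+z$, and these have $\theta_t(y)\le z$. By (3),
$$\Pr[\text{regular switch}\,|\,\mathcal F_t]\ge e^{-C_1z^2/d},\qquad\text{provided that }C_1z^2/d\le p.\tag{7}$$
It remains to show that the lead stays $O(Z)$.

*Small lead.* Let $\zeta_t\le Z$. By (F2), the probability that $y_t$ is regular and native with $|X-y_t|^2<2v_t-C_2Z$ is at most $C\exp(-cC_2^2Z^2/d)$. For a large constant $C_2$, (7) and (P) exclude this event. Together with Claim 3.4(d), this shows that whp every switch with $\zeta_t\le Z$ satisfies
$$|X-q_{t+1}|^2\ge2v_t-C_2Z.\tag{8}$$

*Large lead.* Let $\zeta_t>Z$. Put $r_0=|q_t-b_t|^2$ and $h=c_2Z$, where $c_2\le1/4$. The function $G(r)=\nu_t\{y:|y-b_t|^2\le r\}$ is log-concave by (F4). By (F2),
$$G(r_0+2h)\le e^{-c\zeta_t^2/d}\qquad\text{and}\qquad G(v_t+\zeta_t)\ge1/2 .$$
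These two arguments differ by at most $2\zeta_t$. Concavity of $\ln G$ therefore gives
$$G(r_0+2h)\ge e^{c_1hZ/d}\,G(r_0+h),$$
with $c_1$ independent of $c_2$.

We claim that whp no regular native candidate with $|y_t-b_t|^2\le r_0+h$ is drawn at such a step. If $G(r_0+h)\le e^{-3p}$, this event is rare. Otherwise, regular points make up at least half of $G(r_0+2h)$. They have $\theta_t(y)\le h$, so their caps have mass at least $e^{-C_3h^2/d}\ge e^{-3p}$. A regular switch thus has probability at least
$$G(r_0+h)\exp\big(c_1hZ/d-C_3h^2/d-o(p)\big).$$
For small $c_2$, the exponent is $\Omega(\kappa^2p)$, and (P) proves the claim.

By (6) and Claim 3.4(d), every switch with large lead is native. By what we have just shown, it has $\theta_t(y_t)\ge h/2$, and so $a_t\le e^{-c\kappa^2p}$ by (F2). Call a regular switch with such a small cap *steep*. Each steep switch increases $H_t$ by $\Omega(p)$, so there are $O(d^{1/4})$ of them before $\tau$.

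Steep switches gain little. For a variable $\xi$ with a log-concave tail, $\mathrm E[\xi-\theta\,|\,\xi\ge\theta]$ is nonincreasing in $\theta$. At the median, it is at most twice the standard deviation. So a steep switch has conditional expected gain at most $4|y_t-q_t|\le C\sqrt d$. The total gain of the steep switches has mean $O(d^{3/4})$, and whp it is at most $Z=\kappa d^{7/8}$.

*Combining the cases.* Whp, $|X-q_0|^2\ge2d-C\sqrt d\ln d$. So (6) gives $\zeta_t\le Z$ throughout the first epoch. For any later $t<\tau$, let $s<t$ be the last switch with $\zeta_s\le Z$. All switches strictly between $s$ and $t$ are steep, so (8) gives $|X-q_t|^2\ge2v_s-(C_2+1)Z$. By (6) and Claim 3.6(b),
$$\zeta_t\le(C_2+2)Z .$$

Choose $\kappa$ so small that (7) applies to $z=(C_2+2)Z$ and gives probability at least $e^{-p/2}$. The expected number of steps $t<\tau$ with $\zeta_t\le z$ is then at most $e^{p/2}\,\mathrm EN$. Hence $\tau<L$ whp. Since (5) also holds whp, we conclude that $H_\tau\ge Rd$. □

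*3.1.5. The Variance Falls at Shannon's Rate.*

CLAIM 3.9. *Whp, $v_t\le(1+d^{-c})\,d\,e^{-2H_t/d}$ for all $t\le\tau$.*

PROOF. Consider a native switch $t<\tau$, and put $\Delta_t=|b_{t+1}-b_t|$. Since $X$ satisfies (4), Claims 3.6(c,d) and 3.4(c) give
$$\theta_t(y_t)\le\langle X-b_t,y_t-b_t\rangle+C\sqrt d\ln d\le(1+C\delta)\sqrt{v_t}\,(\Delta_t+C\ln d).$$
We also know that $\theta_t(y_t)\le C\delta d$. So we may apply (3) to $\max\{\theta_t(y_t),0\}$ with $V\ge v_t^2/d$. We obtain
$$\ln\frac1{a_t}\le(1+C\eta)\frac{d\,(\Delta_t+C\ln d)^2}{2v_t}\le(1+C\eta)\frac{d\,\Delta_t^2}{2v_t}+\frac{C\ln^2d}{\eta}.\tag{9}$$

Let $\Gamma_t$ be the sum of $d\Delta_s^2/(2v_s)$ over all switches $s<t$. We add up (9), Claim 3.7, and Claim 3.6(a) over at most $d^{8/9}+1$ epochs. Whp, for all $t\le\tau$,
$$H_t-\Gamma_t\le C\eta d+Cd^{8/9}\big(\eta^{-1}\ln^2d+\ln(kd)\big)\le d^{0.99}.\tag{10}$$
Each increment of $H_t$ exceeds $r$ with probability at most $2e^{-r}$. Hence $\mathrm E(H_\tau-Rd-3p)_+\le2Le^{-3p}$, and the event that (10) fails contributes at most $d^{1-c}$ to $\mathrm EH_\tau$.

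The law of total variance and the concavity of the logarithm show that $\frac d2\ln(v_t/d)+\Gamma_t$, stopped at $\tau$, is a supermartingale starting at $0$. Define
$$\Psi_t=H_t+\tfrac d2\ln(v_t/d).$$
For every stopping time $\sigma\le\tau$, we get $\mathrm E\Psi_\sigma\le\mathrm E[H_\sigma-\Gamma_\sigma]\le d^{1-c}$.

On the other hand, applying (1) to $\nu_t$ gives
$$\Psi_t\ge\tfrac12\,\mathrm E\big[|X-u_J|^2-d\,\big|\,\mathcal F_t\big].$$
So the negative part of $\Psi_\sigma$ has mean at most $\sqrt d$. Take $\sigma$ to be the first time at which $\Psi_t>d^{1-c/2}$, or $\tau$ if that is earlier. Markov's inequality shows that whp $\Psi_t\le d^{1-c/2}$ for all $t\le\tau$, which is the claim. □

*3.1.6. From the Path to the Tree.* Now let $\sigma$ be the first $t$ with $\mu(K_t)\le e^{-Rd+10p}$. By (5) and $\pi_J=\rho_0$, we have $|H_t+\ln\mu(K_t)|\le\ln(kd)$. So Claims 3.8 and 3.4(b) show that whp
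$$\sigma<\tau\le L\qquad\text{and}\qquad Rd-11p\le H_\sigma\le Rd-6p .$$

Foreign switches and steps without a switch contribute only $o(d)$ to $H_\sigma$. Hence a native switch occurs before $\sigma$. By Claim 3.7, the last switch $s<\sigma$ is then native. It satisfies $H_s\ge Rd-15p$. Claims 3.4 and 3.9 now show that whp
$$|X-b_\sigma|^2\le(1+d^{-c})\,de^{-2R},\qquad|X-q_\sigma|^2\le(2+d^{-c})\,de^{-2R}.\tag{11}$$
Moreover, $q_\sigma$ has label $J$. So $b_\sigma$ is determined by the labeled node $(K_\sigma,q_\sigma)$.

Next, we check that the algorithm reaches this node. Condition on the infinite tree and on $(X,J)$. Every $K_t$ with $t<\sigma$ has weight at least $(c/k)e^{-Rd+10p}$, whereas the total weight is at most $\varphi_0\le d^2$. The expected number of iterations until all these nodes are split is therefore at most
$$L\cdot Ckd^2e^{Rd-10p}\le me^{-8p}.$$
So whp $K_\sigma$ is a node of $T$. Excluding the leaves of depth $L$ only increases the probabilities used here.

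By Markov's inequality, whp over $T$, the statements above hold for all $(X,J)$ outside a set of measure $d^{-c}$. We give each leaf a center as follows. Take the first node $(K,q)$ on its path with $\mu(K)\le e^{-Rd+10p}$, and use the centroid of $\gamma_\ell(\cdot\,|K)$, where $\ell$ is the label of $q$. If there is no such node, or if this centroid is farther than $C\sqrt d$ from $u_1$, use $u_1$.

Outside an exceptional set of measure $d^{-c}$, (11) bounds the squared distance of $X$ to this center. It also bounds the squared distance to the representative of the leaf, which is no farther from $X$ than $q_\sigma$. The distances of $X$ to its center and to $q_0$ have fourth moments $O(d^2)$, whp over $T$. By the Cauchy–Schwarz inequality, the exceptional set contributes at most $d^{1-c}$ to either cost. This proves both upper bounds. The lower bound is Lemma 2.2. □

### 3.2. Finite Inputs

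The two upper bounds of Theorem 3.1 also hold, per point, when the tree is built on $n\ge m^3$ independent samples $x_1,\dots,x_n$ from $\mu$.

To see this, implement lines 3 and 4 by rejection. Propose a random input point $x$ and accept it with probability $\min\{1,|x-q|^2/(d\ln n)\}$, where $q$ is its current representative. On the sample this is exact whp, since all squared distances are $O(d+\ln n)$. On $\mu$, the truncation changes the law of the tree by $e^{-\Omega(d^2)}$ in total variation.

On $\mu$, the weight is always at least $de^{-2R}$, so whp $dm\ln n$ proposals suffice. That many proposals from the sample have whp distinct indices, all different from $1$. In that case, they are independent draws from $\mu$ and are independent of $x_1$. Hence the two trees can be coupled to agree whp, with $x_1$ in the role of $X$. By symmetry, (11) holds whp for all but a fraction $d^{-c}$ of the sample, and we conclude as before.

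## 4. A LOWER BOUND FOR SHALLOW TREES

A *convex tree* is a finite rooted tree of convex cells in which the root is $\mathbb R^d$ and the children of each node partition it, up to null sets. Hyperplane cuts and nearest-center rules both produce convex trees. The *search cost* is
$$\sum_{K\text{ inner node}}\mu(K)\cdot(\text{number of children of }K).$$
For nearest-center rules, this is the mean number of distances computed per point. For a binary tree, it is twice the average depth.

THEOREM 4.1. *For every $R>0$, there is $c>0$ such that the following holds for every $d$, every Gaussian mixture in $\mathbb R^d$, and every $\beta\ge2$. A convex tree $T$ with at most $e^{Rd}$ leaves and search cost at most $\beta d$ satisfies*
$$\operatorname{cost}(T)\ge\Big(1+\frac c{\ln\beta}\Big)\,de^{-2R}.$$

A tree of bounded degree and depth $O(\log m)$ has $\beta=O(1)$, so it loses a constant factor. Combining the theorem with Theorem 3.1 gives the following.

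COROLLARY 4.2. *In the setting of Theorem 3.1, whp the coreset tree has average depth at least $\exp(d^{c})=\exp((\log m)^{\Omega(1)})$.*

### 4.1. Proof of Theorem 4.1

We add a little noise to $X$. In an optimal partition, noise of variance $\omega$ can destroy only $O(\omega d)$ nats of information about the cell of $X$. A split into few large pieces, however, loses a fraction of order $\sqrt\omega$ of its information.

Let $0<\omega\le1$, and let $Y$ be the sum of $X$ and an independent $N(0,\omega\,\mathrm{Id})$ vector. Recall that $U$ is concave, symmetric about $1/2$, and of order $a\sqrt{\ln(1/a)}$ on $(0,1/2]$.

LEMMA 4.3. *Condition on $J$ and on $X\in K$, where $K$ is convex. Suppose that $K$ is partitioned into pieces of conditional probabilities $a_j$. Then the entropy of the piece containing $X$, given $Y$, is at least $c\sqrt\omega\sum_jU(a_j)$.*

PROOF. Let $P_j(y)$ be the probability of piece $j$ given $Y=y$. Then $\omega\nabla P_j(y)$ is the conditional covariance of $X$ and the indicator of this piece. The conditional law of $X$ is $\omega^{-1}$-strongly log-concave. Rescale (F2) and apply it to the piece or to its complement, whichever is less likely. This gives $|\nabla P_j|\le C\,U(P_j)/\sqrt\omega$. By (F5),
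$$U(a_j)\le C\omega^{-1/2}\,\mathrm E\,U(P_j(Y)).$$

It remains to note that $\sum_jU(P_j)\le C\sum_jP_j\ln(1/P_j)$ for every probability vector. For entries of at most $1/2$, this holds term by term. A larger entry satisfies $U(P_j)=U(1-P_j)\le\sum_{i\ne j}U(P_i)$ by concavity. □

Let $Q$ be the leaf containing $X$, and write $\operatorname{cost}(T)=Dd$. We may assume that $D\le e^{-R}$, since otherwise the theorem holds. Lemma 2.2 then gives $H(Q|J)\ge Rd/2$ and $D\ge e^{-2R}$.

For $S\ge1$ and $0\le a\le1$, we have
$$U(a)\ge cS^{-1/2}\big(a\ln(1/a)-Se^{-S}\big),$$
as one checks separately for $a\le e^{-S}$, for $e^{-S}<a\le1/2$, and for $a>1/2$. Insert this into Lemma 4.3 and apply the chain rule along the tree. We obtain
$$H(Q|Y,J)\ge c\sqrt{\omega/S}\,\big(H(Q|J)-\beta d\,Se^{-S}\big)\ge c\,d\sqrt{\omega/\ln\beta},$$
where the last step takes $S=C\ln\beta$ with $C$ sufficiently large.

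On the other hand, (1) gives
$$I(Q;Y|J)=h(Y|J)-h(Y|Q,J)\ge\frac d2\ln\frac{1+\omega}{D+\omega}\ge\frac d2\Big(\ln\frac1D-\omega e^{2R}\Big).$$
The two quantities add up to $H(Q|J)\le Rd$. Therefore
$$\ln D\ge-2R-\omega e^{2R}+c\sqrt{\omega/\ln\beta}.$$
Choosing $\omega$ to be a small constant times $1/\ln\beta$ proves the theorem. □

## 5. COMPARISON WITH $k$-MEANS++

The exact seeding draws its first point from $\mu$. Each further point is drawn with law proportional to $\operatorname{dist}(y,S)^2d\mu(y)$, where $S$ is the current set of seeds. Most of its Voronoi cells turn out to be nearly empty.

PROPOSITION 5.1. *For every $R>0$, there is $c>0$ with the following property. For $\mu=N(0,\mathrm{Id})$, the Voronoi partition $\mathcal V$ of $m=\lfloor e^{Rd}\rfloor$ exact $k$-means++ seeds satisfies $\operatorname{cost}(\mathcal V)\ge(1+c)\,de^{-2R}$ with probability $1-o(1)$.*

PROOF. Fix $x$ with $|x|^2=(1+o(1))d$, and draw $y$ from $\mu$. The norm and direction of $y$ are independent. By the usual estimates for chi-square variables and spherical caps, the event that $|y|^2/d$ is near $s$ and $|x-y|^2\le rd$ has exponential rate
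$$E(s,r)=\frac{s-1-\ln s}2-\frac12\ln\Big(1-\frac{(1+s-r)^2}{4s}\Big)$$
for $r\in(0,2)$ and $s$ near $1$.

Choose $r_0\in(0,2)$ with $E(1,r_0)=R$. At $(1,r_0)$, we have $\partial_sE>0$ and $\partial_rE<0$. Hence there are $s<1$, $r_1<r_2<r_0$, and $\alpha>0$ such that
$$E(s,r_1)<R,\qquad E(s',r_2)>R+\alpha\quad\text{whenever }|s'-1|\le\alpha .$$
Call a seed *typical* if its squared norm lies in $(1\pm\alpha)d$.

We may assume that the first seed has norm at most $2\sqrt d$. The cost of $S$ then stays between $de^{-2R}$ and $5d$. So the sampling density with respect to $\mu$ is at most $C(1+|y|^2/d)$. As long as no seed lies within distance $\sqrt{r_2d}$ of $x$, this density is at least $c$ on the ball of radius $\sqrt{r_1d}$ around $x$. It follows that, with probability $1-o(1)$, some seed lies within distance $\sqrt{r_2d}$ of $x$ and no typical seed does.

Thus, with probability $1-o(1)$, all but $o(1)$ of the mass is assigned to atypical seeds. The expected number of these seeds is at most $me^{-cd}$. So with probability $1-o(1)$, the partition has entropy at most $(R-c)d$, and Lemma 2.2 applies. □
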